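\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Stwo}{\Sigma_2^p}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{Learning Control Lyapunov Functions without Demonstrations: The Price of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what can be learned about a control Lyapunov function (CLF) when no demonstrator compatible with it is available. The setting is reach-while-stay control of polynomial control-affine plants of bounded degree, with box inputs and data written in unary. A template is assumed to contain a CLF with a margin, and verification is modeled by an $\NP$ oracle. The answer depends on smoothness. A Lipschitz CLF can be learned with no demonstrator, in expected polynomial time with the oracle, from a number of counterexamples nearly linear in the dimension of the template. In contrast, it is $\Stwo$-hard to distinguish single-input plants that have a well-conditioned quadratic CLF from plants that have no continuously differentiable CLF of any form. Unless the polynomial hierarchy collapses, smooth synthesis therefore does not reduce to verification, even with a smooth, exponentially stabilizing demonstrator. Finally, in state dimension $n$, controllers with $n+1$ continuous pieces can be learned, whereas for nonconvex safe sets the hardness persists with $n^{1-\eta}$ pieces, for every fixed $\eta>0$.
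\end{abstract}

\section{Introduction}

We ask whether finding a control Lyapunov function (CLF) is harder than checking one. Many synthesis methods alternate between a \textsc{Learner}, which proposes a function, and a \textsc{Verifier}, which looks for a state where the proposal fails~\cite{rs15,rs17,neural}. Verification is already intractable in the worst case. The natural goal for such a method is thus to finish after solving polynomially many problems of the verifier's difficulty.

Ravanbakhsh and Sankaranarayanan~\cite{rs17,rs19} reached this goal by adding a \textsc{Demonstrator}, such as a model predictive controller (MPC), that supplies an input at each counterexample. Their learner solves only convex problems and stops after $O(r^2)$ iterations for a template with $r$ coefficients, at fixed tolerance. However, success is guaranteed only if the demonstrator is \emph{compatible} with the template: one template function must decrease under the demonstrated input at every state. Stabilizing the plant does not imply this.

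In this article, we keep the assumption that the template contains a CLF and drop compatibility. We also allow the output to lie outside the template. We prove that the goal is then attainable if the output may be nonsmooth. If it must be smooth, the goal is unattainable unless the polynomial hierarchy collapses. The second statement does not depend on how the output is represented, so it applies to high-degree polynomials and smooth neural networks alike.

\subsection{Illustrative Example: Passing Obstacles}

A vehicle must pass $N$ obstacles, each on the left or on the right. Call its choices $w\in\{\pm1\}^N$. Whether the route $w$ is open depends on a measured quantity $v$, which ranges over a connected set of initial conditions.

A switching controller may use a different route for each $v$. It needs only that \emph{for every $v$ some $w$ is open}. Suppose one route is always open. We can sample routes that are open at all counterexamples seen so far, and ask for a $v$ that blocks the whole sample. Such a $v$ is likely to block half of the surviving routes. After $O(N)$ rounds we hold a short list that covers every $v$, although we may never find the route that is always open.

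A continuous controller cannot change sides as $v$ varies, since an intermediate trajectory would hit an obstacle. It needs that \emph{some $w$ is open for every $v$}. Producing one thus settles a formula with two alternating quantifiers, whereas a verifier handles one. Our main construction creates the same effect with no obstacles and a single input.

\paragraph{Contributions} For the instances of Definition~\ref{def:inst} (bounded degree, box inputs, unary data), we prove the following.
\begin{enumerate}
\item If the template contains a CLF with margin $\delta$, a Lipschitz CLF can be learned without a demonstrator from an expected $O(r\log s)$ counterexamples, where $s$ is the size of the instance. Both learner and verifier use an $\NP$ oracle and simulate the plant (Theorem~\ref{thm:learn}).
\item It is $\Stwo$-hard to distinguish plants with a quadratic CLF from plants with no smooth CLF and no successful continuous state feedback (Theorem~\ref{thm:hard}). Unless the hierarchy collapses, this is not remedied by a stabilizing demonstrator or by a convex reformulation of polynomial size (Corollaries~\ref{cor:demo} and~\ref{cor:convex}).
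\item The learned controller can be arranged into $n+1$ continuous pieces. With nonconvex safe sets and several inputs, the hardness holds for $n^{1-\eta}$ pieces, even if these use time and memory (Theorem~\ref{thm:pieces}).
\end{enumerate}

\section{Background}

We consider plants of the form
\begin{equation}
\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m f_i(x)u_i,
\end{equation}
with $x\in\R^n$ and $u\in U=[-1,1]^m$. The norm $|\cdot|$ is Euclidean, and $\mathcal B_R$ is the closed ball of radius $R$ about the origin. The target, initial and safe sets are
\[
T=\{|x|<a\},\qquad I=\mathcal B_b,\qquad S=\{p(x)\le0\}.
\]
Here $p=\max_j p_j$ for polynomials $p_j$, the first of which is $|x|^2-R^2$, and $T\subset I\subset\operatorname{int}S$. A trajectory \emph{succeeds} if it reaches $T$ without leaving $S$. A feedback succeeds if all its closed-loop trajectories from $I$ do. This is the reach-while-stay task used in most benchmarks of~\cite{rs17}.

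\begin{definition}[CLF]
A locally Lipschitz $V:\R^n\to\R$ is a \emph{CLF} if $V<0$ on $I$, $V\ge0$ on $\partial S$, and there is $\lambda>0$ such that each $x\in S\setminus T$ with $V(x)<0$ has an input $u\in U$ with
\[
\limsup_{\tau\downarrow0}\frac{V(x+\tau f(x,u))-V(x)}{\tau}\le-\lambda .
\]
It is \emph{smooth} if it is $C^1$.
\end{definition}

A $C^1$ function $V$ has \emph{margin} $\delta$ if
\begin{equation}\label{eq:margin}
\begin{array}{rl}
V\le-\delta&\text{on } I,\\
V\ge\delta&\text{where } |p|\le\delta,\\
\min_{u\in U}\nabla V\cdot f\le-\delta&\text{where } p\le\delta,\ |x|\ge a-\delta .
\end{array}
\end{equation}
Such a function is a smooth CLF.

\begin{definition}[Problem Instance]\label{def:inst}
An \emph{instance} consists of $f$, the sets $T,I,S$, a number $0<\delta\le\min(1,a/2)$, and polynomials $g_1,\dots,g_r$. Its \emph{template} is the family $V_c=\sum_jc_jg_j$, $c\in[-1,1]^r$. All polynomials are lists of monomials of degree at most a fixed constant. All numbers are rational, with numerator and denominator in unary. The length of the description is $s$.
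\end{definition}

Thus ``polynomial'' permits polynomial dependence on $1/\delta$ and on the magnitudes of the data, and our hardness results hold in the strong sense. The polynomials of an instance and their derivatives have polynomial bounds on $\mathcal B_{R+1}$, obtained by summing over monomials.

We model verification by an $\NP$ oracle, such as a SAT solver. Indeed, a violation of~\eqref{eq:margin} on a grid of inverse polynomial spacing is an $\NP$ witness. If a sufficiently fine grid contains none, then the Lipschitz bounds show that $V_c$ is a CLF.

We use three facts from complexity theory.

\noindent\textbf{(F1)} It is $\Stwo$-complete to decide formulas
\begin{equation}\label{eq:qbf}
\Phi:\quad(\exists w\in\{\pm1\}^N)\ (\forall v\in\{\pm1\}^{N'})\ \psi(w,v),
\end{equation}
where $\psi$ is a disjunction of $M$ terms, each a conjunction of three literals~\cite{stockmeyer,wrathall}. We may assume $N,N'\ge2$.

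\noindent\textbf{(F2)} With an $\NP$ oracle, one can draw an exactly uniform satisfying assignment of a satisfiable circuit in expected polynomial time~\cite{bgp}.

\noindent\textbf{(F3)} If $\Stwo\subseteq\mathsf{BPP}^{\NP}$, the polynomial hierarchy collapses. This is the implication $\NP\subseteq\mathsf{BPP}\Rightarrow\mathsf{PH}=\mathsf{BPP}$ of~\cite{zachos}, relativized to SAT.

Finally, since $1-\tanh t\le2e^{-2t}$ for $t\ge0$,
\begin{equation}\label{eq:tanh}
z\tanh(\beta z)\ge|z|-1/\beta\qquad(z\in\R,\ \beta>0).
\end{equation}

\section{Algorithmic Learning Framework}\label{sec:learn}

Our learner proposes a list of template functions. Each member induces a feedback law and is scored by simulating that law. The pointwise minimum of the scores will be the CLF.

\subsection{Scoring a Candidate}

Let $\Lambda\ge2$ be a polynomial bound on $\mathcal B_{R+1}$ for $\sum_j|g_j|$ and for each $\sum_j|\nabla g_j\cdot f_i|$. Set
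\[
\beta=4m/\delta,\qquad H=2\Lambda/\delta,\qquad\lambda=\delta/(4H).
\]
Let $C_0$ be the set of points of $[-1,1]^r$ whose coordinates are multiples of $1/\lceil8m\Lambda/\delta\rceil$. For $c\in C_0$, define the feedback
\[
\K_c(x)_i=-\tanh\big(\beta\,\nabla V_c(x)\cdot f_i(x)\big).
\]
Extend the closed-loop field from $\mathcal B_{R+1}$ to $\R^n$ by composing it with the projection onto that ball, and let $\phi^c_t$ be its flow. Define
\begin{align*}
J_c(x,t)&=\max\Big\{|\phi^c_t(x)|-a+\lambda t,\\
&\hspace{16mm}\max_{0\le\tau\le t}\big(p(\phi^c_\tau(x))+\lambda\tau\big)\Big\},\\
W_c(x)&=\min\Big\{0,\ \min_{0\le t\le H}J_c(x,t)\Big\}.
\end{align*}
If $W_c(x)<0$, then the trajectory of $\K_c$ from $x$ succeeds.

Let $L\ge1$ be a polynomial Lipschitz bound for all the extended fields and for $\min(p,1)$. Replacing $p$ by $\min(p,1)$ does not change $W_c$. By Gr\"onwall's inequality, $W_c$ is therefore Lipschitz with constant $Le^{LH}$.

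\begin{lemma}\label{lem:min}
Let $W=\min_{i\le k}W_{c_i}$, where $c_1,\dots,c_k\in C_0$. If $W<0$ on $I$, then $W$ is a CLF.
\end{lemma}
\begin{proof}
Since $J_c(x,t)\ge p(x)$, we have $W=0$ on $\partial S$. Let $x\in S\setminus T$ have $W(x)<0$, and choose $c=c_i$ and $t$ with $W(x)=J_c(x,t)$. Then $t>0$, because $J_c(x,0)\ge|x|-a\ge0$. For $0<\tau\le t$,
\[
W(\phi^c_\tau(x))\le J_c(\phi^c_\tau(x),t-\tau)\le W(x)-\lambda\tau .
\]
As $W$ is Lipschitz and $\phi^c_\tau(x)=x+\tau f(x,\K_c(x))+o(\tau)$, the decrease condition holds with $u=\K_c(x)$.
\end{proof}

\begin{lemma}\label{lem:good}
If a template function $V_{c^*}$ has margin $\delta$, then some $c\in C_0$ satisfies $W_c\le-3\delta/4$ on $I$.
\end{lemma}
\begin{proof}
Choose $c\in C_0$ with $\|c-c^*\|_\infty\le\delta/(8m\Lambda)$. On $S$, the numbers $z_i=\nabla V_c\cdot f_i$ and $z_i^*=\nabla V_{c^*}\cdot f_i$ differ by at most $\delta/(8m)$. By~\eqref{eq:tanh},
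\[
-z_i^*\tanh(\beta z_i)\le-|z_i^*|+\frac1\beta+\frac{\delta}{4m}=-|z_i^*|+\frac{\delta}{2m}.
\]
So under $\K_c$, the function $V_{c^*}$ decreases at rate at least $\delta/2$ on $S\cap\{|x|\ge a-\delta\}$.

Follow a trajectory from $I$ until $|x|\le a-\delta$. Along it $V_{c^*}$ stays negative, so $p<-\delta$ by the second line of~\eqref{eq:margin}. Since $V_{c^*}\ge-\Lambda$, this takes a time $t\le H$. Hence $J_c(x,t)\le-\delta+\lambda H=-3\delta/4$.
\end{proof}

\begin{lemma}\label{lem:eval}
For $c\in C_0$, rational $x\in S$ and $0<e<1$, the value $W_c(x)$ can be computed to within $e$ in time polynomial in $s$, $1/e$ and the bit length of $x$.
\end{lemma}
\begin{proof}
It suffices to know the trajectory to inverse polynomial accuracy at polynomially many equally spaced times. We may stop once the computed norm exceeds $R+1/2$, since $J_c$ is positive from then on.

We use Taylor integration, as in~\cite{pouly}. Adjoin $u=\K_c(x)$ to the state, with
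\[
\dot u_i=-\beta(1-u_i^2)\,\nabla(\nabla V_c\cdot f_i)\cdot f(x,u).
\]
The resulting field is polynomial of bounded degree, and it is polynomially bounded on the complex polydisc of radius $R+3$. Each solution starting near $\mathcal B_{R+1}\times U$ is thus holomorphic, and moves by at most $1$, on a complex time disc of inverse polynomial radius. Over a step of half that radius, the Taylor polynomial of order $d$ has error at most $2^{-d}$ by Cauchy's estimate. Its coefficients are computed in polynomial time by the power series recursion. We round the initial value and the result of each step to $d$ bits. There are polynomially many steps, and Gr\"onwall's inequality bounds the amplification of errors by $2^{\mathrm{poly}(s)}$. A polynomial $d$ therefore suffices.
\end{proof}

\subsection{Learner and Verifier}

Choose $\vartheta=2^{-\mathrm{poly}(s)}$ with $\vartheta\le\delta/(16Le^{LH})$, and let $X=I\cap(\vartheta/n)\mathbb Z^n$. Rounding toward zero takes each point of $I$ to a point of $X$ within distance $\vartheta$. The integer $k=\lceil\log_2|X|\rceil+2$ is polynomial in $s$.

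Say that $c$ \emph{passes} at $x\in X$ if the estimate of Lemma~\ref{lem:eval}, with $e=\delta/4$, is at most $-\delta/2$. This is a polynomial-time predicate. The candidate of Lemma~\ref{lem:good} passes at every $x\in X$. Conversely, passing implies $W_c(x)\le-\delta/4$, and so
\begin{equation}\label{eq:pass}
c\text{ passes at }x,\ |x'-x|\le2\vartheta\ \Longrightarrow\ W_c(x')\le-\delta/8 .
\end{equation}

Iteration $j=0,1,\dots$ has three steps.
\begin{enumerate}
\item Let $C_j$ consist of the $c\in C_0$ that pass at all $j$ stored counterexamples. If $C_j=\emptyset$, report \textsc{Failure}.
\item The \textsc{Learner} draws $c_1,\dots,c_k$ independently and uniformly from $C_j$.
\item The \textsc{Verifier} looks for an $x\in X$ at which no $c_i$ passes. If it finds one, that state is stored. Otherwise, report \textsc{Success} with $W=\min_iW_{c_i}$.
\end{enumerate}

\begin{theorem}\label{thm:learn}
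On every instance, the procedure has the following properties.
\begin{enumerate}
\item On \textsc{Success}, $W$ is a Lipschitz CLF.
\item \textsc{Failure} occurs only if no template function has margin $\delta$.
\item However the counterexamples are chosen, the expected number of verifier queries is at most
\[
\tfrac43(\log_2|C_0|+1)=O\big(r\log(m\Lambda/\delta)\big).
\]
With an $\NP$ oracle, the expected running time is polynomial.
\end{enumerate}
\end{theorem}
\begin{proof}
1) By~\eqref{eq:pass}, $W<0$ on $I$. Apply Lemma~\ref{lem:min}.

2) The candidate of Lemma~\ref{lem:good} lies in every $C_j$.

3) Call $x\in X$ \emph{easy} if at least half of $C_j$ passes at $x$. The probability that the whole sample fails at some easy state is at most $|X|2^{-k}\le1/4$. So, whatever the past, with probability at least $3/4$ the iteration either succeeds or gives $|C_{j+1}|<|C_j|/2$. This event can occur at most $\log_2|C_0|+1$ times, which proves the bound. Steps 1 and 3 are $\NP$ decision and search problems, and step 2 uses (F2).
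\end{proof}

\begin{remark}
The controller needs no oracle. It rounds the initial state into $X$, finds a member $c_i$ that passes, and applies $\K_{c_i}$. This choice may need polynomially many bits of the initial state, and the Lipschitz constant of $W$ may be exponential. We claim no robustness to larger measurement errors.
\end{remark}

\section{Hardness of Learning a Smooth CLF}\label{sec:hard}

Theorem~\ref{thm:learn} assumes a smooth CLF but returns a Lipschitz one. We now show that this loss is inherent.

\begin{theorem}\label{thm:hard}
From a formula $\Phi$ as in~\eqref{eq:qbf}, one can compute in polynomial time an instance with one input, dynamics of degree at most $9$, concentric balls $T,I,S$, and the template of all monomials of degree at most $2$, such that:
\begin{enumerate}
\item If $\Phi$ is true, a template function has margin $\delta$. Moreover, there is a quadratic form $V$ with $\frac12|x|^2\le V\le\frac32|x|^2$ and $\min_u\nabla V\cdot f\le-\delta|x|^2$ on $S$.
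\item If $\Phi$ is false, every continuous feedback $\K:I\setminus T\to U$ has a periodic closed-loop trajectory in $I\setminus T$. Moreover, no $C^1$ function $V$ satisfies $\min_u\nabla V\cdot f<0$ throughout $I\setminus T$.
\end{enumerate}
In particular, it is $\Stwo$-hard to distinguish instances with a quadratic of margin $\delta$ from instances with no smooth CLF.
\end{theorem}

Both parts also apply to the CLFs for asymptotic stabilization in~\cite{rs17}, which must decrease on $S\setminus\{0\}$. The class $\Stwo$ is exact for this distinction, since one can guess a rounded $c$ and check~\eqref{eq:margin}, with margin $\delta/2$, at all points of a fine grid.

\subsection{Encoding the Formula}

Write $y=(y',y'')\in\R^N\times\R^{N'}$. View a literal as a function $\ell(y)=\pm y_i$, which is true when it equals $1$. With $\mu=1/(16M)$, define
\begin{align*}
P(y)&=\sum_{\text{terms}}\ \prod_{\ell\text{ in the term}}(1+\ell(y))^2,\\
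\Pi(y)&=\tfrac12\big(N+|y'|^2+\mu P(y)-\mu\big)\ \ge0 .
\end{align*}
Call $w$ a \emph{witness} if $\psi(w,v)$ holds for all $v$. If $\Phi$ is false, fix for each $w$ an assignment $v(w)$ that makes $\psi(w,v(w))$ false. The reduction never computes $v(w)$.

\begin{lemma}\label{lem:price}
\begin{enumerate}
\item Let $w$ be a witness. Then $P(y)\ge1$ whenever $w_jy'_j>0$ for all $j$, and $w\cdot y'\le\Pi(y)$ for every $y$.
\item If $\Phi$ is false, there is a continuous map $Y:[-1,1]^N\to[-1,1]^{N+N'}$ with $Y(\zeta)'=\zeta$ and $\Pi(Y(\zeta))\le N-\mu/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the convention $\sgn0=1$.

1) Suppose all $w_jy_j'>0$. Some term is true at $(w,\sgn y'')$. Its literals are nonnegative at $y$, so $P(y)\ge1$. For any other $y$ we have $|y'-w|\ge1$. Thus $|y'-w|^2+\mu P(y)\ge\mu$ everywhere. Expanding the square gives $w\cdot y'\le\Pi(y)$.

2) Let $t=\min_j|\zeta_j|$, $\sigma=\sgn\zeta$ and $Y(\zeta)=(\zeta,t\,v(\sigma))$. This map is continuous, because $t=0$ wherever $\sigma$ jumps. Each term has a literal that is false at $(\sigma,v(\sigma))$, and its value at $Y(\zeta)$ lies in $[-1,-t]$. The other two factors of the term are at most $4$ each. Hence $\mu P\le(1-t)^2$. Also $|\zeta|^2\le N-1+t^2$. Since $t^2+(1-t)^2\le1$, we get $2\Pi\le2N-\mu$.
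\end{proof}

\subsection{Sharing a Single Input}

A bank of oscillators will connect the input to $N$ coordinates in turn. Let $\theta=\mu/(8N)$ and $D=51N^4/\theta$. The vector $h\in\R^{2ND}$ has coordinates $h_{jl},\tilde h_{jl}$, for $1\le j\le N$ and $1\le l\le D$. Let $\Omega$ be the skew-symmetric matrix of the system
\[
\dot h_{jl}=l\,\tilde h_{jl},\qquad\dot{\tilde h}_{jl}=-l\,h_{jl}.
\]
It is invertible, and $e^{2\pi\Omega}$ is the identity. Put
\[
s_j(h)=\sum_lh_{jl},\qquad E(h)=\sum_js_j^4-\sum_{i\ne j}s_i^2s_j^2,
\]
where the last sum is over ordered pairs. We write $\avg{\cdot}$ for the average over $t\in[0,2\pi]$.

\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item $E(h)\le|\sum_jw_js_j^4|$ for all $h$ and all $w\in\{\pm1\}^N$.
\item There is $h^0$ with $|h^0|^2\le N$ such that, along $e^{t\Omega}h^0$, we have $\avg{s_j^4}=1-\theta$ for all $j$ and $N-\mu/4\le\avg E\le N$.
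\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $i$ maximize $|s_i|$. Then
\[
\Big|\sum_jw_js_j^4\Big|\ge\sum_js_j^4-2\sum_{j\ne i}s_j^4\ge\sum_js_j^4-2\sum_{j\ne i}s_i^2s_j^2\ge E.
\]

2) Let $d(t)=D^{-1}\sum_{l=1}^D\cos lt$. Then $|d|\le1$, and $d\ge1/2$ for $|t|\le1/D$. So $\avg{d^4}\ge1/(51D)$. Summing the geometric series gives $|d(t)|\le1/(D|\sin(t/2)|)$. This is at most $N/D$ when $t$ is at distance at least $\pi/N$ from $2\pi\mathbb Z$.

Choose $A>0$ with $A^4\avg{d^4}=1-\theta$, so that $A^4\le51D$. With $t_j=2\pi j/N$, let
\[
(h^0_{jl},\tilde h^0_{jl})=(A/D)(\cos lt_j,\ \sin lt_j).
\]
Then $|h^0|^2=NA^2/D\le N$, and $s_j=A\,d(t-t_j)$ along the orbit. For $i\neq j$, one of $t-t_i$ and $t-t_j$ is at distance at least $\pi/N$ from $2\pi\mathbb Z$. Therefore
\[
\sum_{i\ne j}s_i^2s_j^2\le N^2\cdot51D\cdot(N/D)^2=\theta .
\]
It follows that $N\ge\avg E\ge N-(N+1)\theta\ge N-\mu/4$.
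\end{proof}

\subsection{The Plant}

The state is $x=(x_0,q,y,z,h)$, with $x_0,z\in\R$ and $q\in\R^N$. Let $a=1/2$, $b=N+N'+3$ and $S=\mathcal B_{2b}$. Define
\[
G_j(x,u)=y_j'-u\,s_j(h)^4,\qquad\rho(x)=E(h)-\Pi(y)-z^2 .
\]
Let $B$ be a polynomially bounded integer with $B\ge3b(|G|+|\rho|)$ on $\mathcal B_{3b}\times U$. Set $\kappa=1/(2N)$, $\gamma=\kappa\mu/8$ and
\[
\omega(x)=\kappa x_0^2\rho(x)-\gamma-2B^2|q|^2/\gamma .
\]
The dynamics are
\begin{equation}\label{eq:plant}
\begin{aligned}
(\dot x_0,\dot y,\dot z)&=\eps\,\omega(x)\,(x_0,y,z),\\
\dot h&=\eps\,\omega(x)\,h+\Omega h,\\
\dot q&=\eps\,\omega(x)\,q+\eps\,x_0|x|^2\,G(x,u).
\end{aligned}
\end{equation}
Here $1/\eps$ is a sufficiently large integer, given by a fixed polynomial in $N+N'+M$. The plant has degree at most $9$, and its data have polynomially bounded numerators and denominators.

Informally, the term $E$ inflates the state. The input pays for this by moving $q$ in a direction that lowers $w\cdot q$. The drift $y'$ can move $q$ back, and $\Pi$ deflates the state enough to compensate when $w$ is a witness. If there is no witness, some $y$ undoes the controller's motion with too little compensation.

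\begin{proof}[Proof of Theorem~\ref{thm:hard}]
1) For a witness $w$, let
\[
V=|x|^2+2\kappa x_0\,w\cdot q .
\]
The second term is at most $\kappa\sqrt N|x|^2\le|x|^2/2$ in absolute value, which gives the bounds on $V$. Using $\nabla V\cdot x=2V$ and $h\cdot\Omega h=0$, we obtain
\begin{align}
\frac{\nabla V\cdot f}{2\eps}&=\omega V+x_0|x|^2(q+\kappa x_0w)\cdot G\notag\\
&=\kappa x_0^2|x|^2(\rho+w\cdot G)\notag\\
&\quad+\big[x_0|x|^2\,q\cdot G+2\kappa^2x_0^3\rho\,w\cdot q\big]\notag\\
&\quad-(\gamma+2B^2|q|^2/\gamma)V.\label{eq:vdot}
\end{align}
Take $u=\sgn\sum_jw_js_j^4$. By Lemmas~\ref{lem:price} and~\ref{lem:clock},
\[
\rho+w\cdot G=\Big(E-\Big|\sum_jw_js_j^4\Big|\Big)+(w\cdot y'-\Pi)-z^2\le0 .
\]
On $\mathcal B_{3b}$, the bracket in~\eqref{eq:vdot} is at most $B|q||x|^2$, because $2\kappa^2\sqrt N\le1$. Thus, on that ball,
\[
\frac{\nabla V\cdot f}{2\eps}\le|x|^2\Big(B|q|-\frac\gamma2-\frac{B^2|q|^2}\gamma\Big)\le-\frac\gamma4|x|^2 .
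\]
The template function $(V-7b^2/4)/(2b^2)$ is at most $-1/8$ on $I$, and at least $1/10$ where $|p|\le1$. It therefore has margin $\delta=\eps\gamma/(64b^2)$.

2) First let $\K:\R^n\to U$ be Lipschitz. For $\zeta\in[-1,1]^N$ and $\xi\in[0,N]$, let $x(t)$ be the closed-loop trajectory from
\[
x^0=(1,\ 0,\ Y(\zeta),\ \xi,\ h^0),
\]
and let $u(t)$ be its input. Note that $1\le|x^0|\le b-1$. Let $\bar x(t)$ be $x^0$ with $h^0$ replaced by $e^{t\Omega}h^0$, and write $\bar s_j=s_j(e^{t\Omega}h^0)$ and $\bar E=E(e^{t\Omega}h^0)$.

Below, $O(\eps)$ denotes a quantity bounded by $\eps$ times a fixed polynomial in $N+N'+M$, uniformly in $\K$, $\zeta$, $\xi$ and $t\in[0,2\pi]$. Since $e^{t\Omega}$ is orthogonal, variation of constants gives $|x(t)-\bar x(t)|=O(\eps)$ as long as $x(t)\in I$. For small $\eps$ this distance is below $1/4$. So $x(t)\in I\setminus T$ and $x_0(t)\ge3/4$ on all of $[0,2\pi]$.

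By~\eqref{eq:plant}, the following identities are exact:
\begin{gather*}
(y,z,h)(t)=x_0(t)\,\big(Y(\zeta),\ \xi,\ e^{t\Omega}h^0\big),\\
\frac{d}{dt}\log x_0=\eps\omega,\qquad
\frac{d}{dt}\frac{q_j}{x_0}=\eps|x|^2\big(x_0\zeta_j-u\,x_0^4\bar s_j^4\big).
\end{gather*}
Define two continuous functions of $(\zeta,\xi)$ by
\[
\hat\omega=\avg{\omega(x(t))},\qquad
\hat u_j=\frac{\avg{|x|^2x_0^4\,\bar s_j^4\,u}}{\avg{|x|^2x_0}} .
\]
The identities show that $x(2\pi)=x^0$ whenever $\hat\omega=0$ and $\hat u=\zeta$.

Both $|x|^2x_0^4$ and $|x|^2x_0$ equal $|x^0|^2(1+O(\eps))$. Lemma~\ref{lem:clock} therefore gives
\[
|\hat u_j|\le(1-\theta)(1+O(\eps)).
\]
The polynomial $\omega$ does not depend on $\eps$ and has a polynomial Lipschitz constant on $I$. Hence
\[
\hat\omega=\kappa\big(\avg{\bar E}-\Pi(Y(\zeta))-\xi^2\big)-\gamma+O(\eps).
\]
At $\xi=0$, Lemmas~\ref{lem:price} and~\ref{lem:clock} give $\hat\omega\ge\kappa\mu/4-\gamma-O(\eps)=\gamma-O(\eps)$. At $\xi=N$, we have $\hat\omega\le-\gamma+O(\eps)$. We fix $\eps$ so small that $|\hat u_j|\le1$ always, $\hat\omega>0$ at $\xi=0$, and $\hat\omega<0$ at $\xi=N$. This choice depends only on $N+N'+M$.

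The continuous map
\[
(\zeta,\xi)\longmapsto\big(\hat u,\ \min\{N,\max\{0,\xi+\hat\omega\}\}\big)
\]
sends $[-1,1]^N\times[0,N]$ into itself. By Brouwer's theorem it has a fixed point, at which $\hat u=\zeta$. There, $\hat\omega>0$ would force $\xi=N$, and $\hat\omega<0$ would force $\xi=0$. Both contradict the choice of $\eps$. So $\hat\omega=0$, and the trajectory is $2\pi$-periodic.

Now let $\K$ be continuous on the compact set $I\setminus T$. On that set it is a uniform limit of Lipschitz feedbacks $\R^n\to U$. Their periodic trajectories lie in $I\setminus T$ and are equi-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges to a periodic trajectory of $\K$.

Finally, suppose a $C^1$ function $V$ has $\min_u\nabla V\cdot f<0$ on $I\setminus T$. By compactness and~\eqref{eq:tanh}, for large $\beta$ the continuous feedback $-\tanh(\beta\nabla V\cdot f_1)$ makes $V$ strictly decrease there. This is impossible along a periodic trajectory.
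\end{proof}

\subsection{Demonstrators and Convex Formulations}

As in~\cite{rs17}, a demonstrator is a feedback law whose value can be queried at states of the learner's choice. That paper observes that a smooth, exponentially stabilizing demonstrator is compatible with a polynomial CLF of some degree. We show that this hypothesis does not make learning efficient.

Call a demonstrator \emph{stabilizing} if it is $C^\infty$ and, for some $\nu>0$, its trajectories from $I$ stay in $S$ and satisfy $|x(t)|\le2e^{-\nu t}|x(0)|$. No bound on its derivatives is imposed.

\begin{lemma}\label{lem:demo}
If $\Phi$ is true, then for every finite set $Z$ of states, the plant~\eqref{eq:plant} has a stabilizing demonstrator that vanishes on $Z$.
\end{lemma}
\begin{proof}
Let $w$ and $V$ be as in the proof of Theorem~\ref{thm:hard}, and let $\K=\tanh(\beta\sum_jw_js_j^4)$. By~\eqref{eq:tanh}, using $\K$ in place of the sign adds at most $\kappa x_0^2|x|^2/\beta$ to~\eqref{eq:vdot}. For large $\beta$ we thus have $\dot V\le-\nu_1V$ on $S$, with $\nu_1>0$. Since $f(0,u)=0$, we also have $\dot V\le\nu_2V$ on $S$ under every input, for some $\nu_2>0$.

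The law $\K$ already vanishes where $h=0$, so discard those points from $Z$. Let $\hat x$ be a remaining point, with oscillator component $\hat h\ne0$. At $\hat x$, the linear function $x\mapsto(\Omega\hat h)\cdot h$ has time derivative $|\Omega\hat h|^2>0$ under every input. Its derivative is therefore bounded below by a positive constant on a neighborhood of $\hat x$. There is a $\tau>0$ such that trajectories starting close to $\hat x$ remain in this neighborhood for time $\tau$. Consequently, in any time interval of length $\tau$, a trajectory spends time $O(\varrho)$ within distance $\varrho$ of $\hat x$, as $\varrho\to0$. As $Z$ is finite, one $\tau$ serves for all its points.

Multiply $\K$ by a smooth cutoff with values in $[0,1]$ that is $0$ on $Z$ and $1$ at distance more than $\varrho$ from $Z$. While the resulting trajectory stays in $S$,
\[
\log\frac{V(x(t))}{V(x(0))}\le-\nu_1t+(\nu_1+\nu_2)\,O(\varrho)\,(1+t/\tau).
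\]
For small $\varrho$ this gives $V(x(t))\le1.1\,e^{-\nu_1t/2}V(x(0))$. Hence $|x(t)|^2\le3.3\,e^{-\nu_1t/2}|x(0)|^2$, and trajectories from $I$ never reach $\partial S$.
\end{proof}

Call a procedure \emph{sound} if, whatever the demonstrator answers, it reports success only when a smooth CLF or a successful continuous feedback exists. Any loop that verifies a smooth candidate before returning it is sound.

\begin{corollary}\label{cor:demo}
Consider a sound randomized polynomial-time procedure with an $\NP$ oracle. Suppose that, given any stabilizing demonstrator, it succeeds with probability at least $2/3$ on every single-input instance of degree at most $9$ in which a quadratic template function has margin $\delta$. Then the polynomial hierarchy collapses.

The same holds if the procedure is instead supplied with a demonstrator computable from the instance in polynomial time with an $\NP$ oracle.
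\end{corollary}
\begin{proof}
Run the procedure on the instance of Theorem~\ref{thm:hard}, answering $0$ to every demonstrator query. If $\Phi$ is false, soundness forbids success. If $\Phi$ is true, let $Z$ be the finite set of states that the procedure could write down within its time bound. By Lemma~\ref{lem:demo}, our answers are those of one stabilizing demonstrator, so it succeeds with probability at least $2/3$. Now apply (F1) and (F3). For the second statement, simulate the demonstrator with the oracle.
\end{proof}

The second statement covers a globally optimal MPC with a polynomial horizon on a finite-precision model, even if it reveals whole trajectories.

For linear plants, a change of variables makes quadratic CLF synthesis convex. $\NP$-hardness does not exclude a nonlinear analogue, because convex problems over nonnegative polynomials are themselves $\NP$-hard. Theorem~\ref{thm:hard} does exclude one, in the following sense.

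\begin{corollary}\label{cor:convex}
Unless $\Stwo=\mathsf P^{\NP}$, one cannot assign to each instance of degree at most $9$ a compact convex set $\mathcal C\subseteq[-2^d,2^d]^d$, with $d$ a polynomial in $s$, so that:
\begin{enumerate}
\item given the instance, the separation problem for $\mathcal C$ is solvable in polynomial time with an $\NP$ oracle;
\item $\mathcal C$ contains a ball of radius $2^{-d}$ if a quadratic template function has margin $\delta$; and
\item $\mathcal C$ is empty if no continuous feedback succeeds.
\end{enumerate}
\end{corollary}
\begin{proof}
With polynomially many separation calls, the ellipsoid method finds a point of $\mathcal C$ or certifies that $\mathcal C$ contains no such ball~\cite[Theorem 3.2.1]{gls}. On the instances of Theorem~\ref{thm:hard}, this decides $\Phi$.
\end{proof}

\section{Counting Continuous Pieces}

Theorem~\ref{thm:hard} concerns static feedback. We now allow time, memory and a limited amount of discontinuity, which we count in the manner of Farber~\cite{farber}.

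\begin{definition}[Planner]
A \emph{$k$-piece planner} is a cover of $I$ by closed sets $F_1,\dots,F_k$, together with a successful trajectory $\chi_i(x,\cdot):[0,t_{i,x}]\to S$ from each $x\in F_i$. Each map $(x,t)\mapsto\chi_i(x,t)$ must be continuous on its domain.
\end{definition}

The pieces need not be connected. A successful locally Lipschitz controller gives a one-piece planner, even if it is time-varying or has a continuously initialized internal state.

\begin{theorem}\label{thm:pieces}
\begin{enumerate}
\item On \textsc{Success}, the list of Theorem~\ref{thm:learn} yields an $(n+1)$-piece planner. The feedback law used from a given rational initial state can be found in polynomial time, without an oracle.
\item Fix $0<\eta<1$. It is $\Stwo$-hard to distinguish instances in which a quadratic template function has margin $\delta$ from instances with no planner of at most $n^{1-\eta}$ pieces. This holds for linear plants with several inputs and star-shaped safe sets of degree at most $6$.
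\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:good}, one piece suffices whenever a template function has margin $\delta$. The additional pieces serve only to make a planner easier to find.

\begin{proof}
1) We use a Lebesgue covering by shifted cubes. For $i=0,\dots,n$, let $F_i$ be the set of $x\in I$ such that, for every coordinate $l$,
\[
\operatorname{dist}\Big(\frac{nx_l}{\vartheta}-\frac{i}{n+1},\ \mathbb Z\Big)\ge\frac1{2n+2}.
\]
Each of the $n$ coordinates violates this for at most one $i$, so these $n+1$ sets cover $I$. Each $F_i$ is the intersection of $I$ with finitely many disjoint closed cubes of diameter at most $\vartheta$. For such a cube, round its point nearest the origin into $X$, and take the first member $c$ of the list that passes there. By~\eqref{eq:pass}, $\K_c$ succeeds from all initial states in the cube. Since the cubes are disjoint, the trajectories depend continuously on $x\in F_i$.

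2) Given $\Phi$, let $k=(N+N'+2)^{\lceil1/\eta\rceil}$. The state is $(x_0,x_1,q,y)$, with $q\in\R^N$ and $y=(y^1,\dots,y^k)\in(\R^{N'})^k$. Then $n\le k^{1+\eta}$, so $n^{1-\eta}\le k$. In this proof, put $\theta=1/(60M)$, $\eps=\theta/(56N)$, and
\begin{align*}
Q&=\frac{x_0^2}4+\frac{x_1^2+|q|^2}{\eps^2}+\frac{|y|^2}{n^2},\\
V_w&=x_0^2+x_1^2+\frac{|y|^2}{n^2}+\frac{|q-x_1w|^2}{(N+1)\eps^2}.
\end{align*}
There is a polynomially bounded integer $\Theta$ with $Q/\Theta\le V_w\le5Q$ for all $w\in\{\pm1\}^N$. Let $R=3\Theta$, $I=\{Q\le1\}$ and $T=\{Q<1/16\}$. A diagonal rescaling turns these sets into balls. The plant has $N$ inputs:
\begin{align*}
\dot x_0&=-x_1-x_0/4,&\dot q&=(2R+2)u-q/4,\\
\dot x_1&=x_0-x_1/4,&\dot y&=-y/4 .
\end{align*}
Let $P_i=x_1^6\,P\big((q,y^i)/x_1\big)$, which is a nonnegative form of degree $6$. The safe set is given by
\begin{equation}\label{eq:safe}
Q\le R^2,\quad\pm(q_j^2-x_1^2)\le\theta,\quad x_1^6-P_i\le1/20,
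\end{equation}
for all $j\le N$ and $i\le k$. Each constraint bounds a form by a positive constant, so $S$ is star-shaped. All the constraints hold strictly on $I$, where $|x_1|,|q|\le\eps$.

\emph{Suppose $w$ is a witness.} The input $u=x_0w/(2R+2)$ is admissible where $Q\le R^2+1$, and it gives $\dot V_w=-V_w/2\le-Q/(2\Theta)$. On $I$ we have $V_w\le5$.

On $\{V_w\le7\}$ we have $Q\le R^2-1$, $|x_1|\le3$ and $|q-x_1w|\le\theta/14$. Hence $|q_j^2-x_1^2|\le\theta/2$. If $|x_1|>\theta/14$, then $w_jq_j/x_1>0$ for all $j$, so $P_i\ge x_1^6$ by Lemma~\ref{lem:price}. Otherwise $x_1^6\le1/40$. Thus $p\le-\theta/2$ on $\{V_w\le7\}$. It follows that $V_w-6$, scaled to have coefficients in $[-1,1]$, has an inverse polynomial margin that does not depend on $w$. We take this as $\delta$.

\emph{Suppose $\Phi$ is false}, and that a $k$-piece planner exists. For $y\in[-1,1]^{kN'}$, consider the initial state $(1,0,0,y)\in I$. Under any input, $x_0^2+x_1^2=e^{-t/2}$. So $Q>1/9$ on $[0,\pi/2]$, and $T$ is not yet reached. At time $\pi/2$, we have $x_1=\alpha:=e^{-\pi/8}>2/3$, and the last block of the state is $\alpha y$. At that time, \eqref{eq:safe} forces
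\begin{equation}\label{eq:near}
\big||q_j|/\alpha-1\big|\le\theta/\alpha^2\le3\theta .
\end{equation}

Let $Y_i$ be the closed set of $y\in[-1,1]^{kN'}$ with $(1,0,0,y)\in F_i$. For $y\in Y_i$, let $\sigma_i(y)$ be the sign vector of $q$ at time $\pi/2$ along $\chi_i$. By~\eqref{eq:near} and continuity, $\sigma_i$ is locally constant on $Y_i$. By Tietze's theorem, $y\mapsto v(\sigma_i(y))$ extends to a continuous map $\Gamma_i:[-1,1]^{kN'}\to[-1,1]^{N'}$. Brouwer's theorem gives a $y$ with $y^i=\Gamma_i(y)$ for all $i$.

This $y$ lies in some $Y_i$. At time $\pi/2$ along $\chi_i$, the argument of $P$ in $P_i$ is then within $3\theta$, in each coordinate, of the falsifying assignment $(\sigma_i(y),v(\sigma_i(y)))$. Each term of $P$ has one factor at most $9\theta^2$ and two factors at most $9$. So $P\le729M\theta^2<1/4$, and
\[
x_1^6-P_i>\tfrac34\,(2/3)^6>1/20 .
\]
The trajectory has left $S$, a contradiction.
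\end{proof}

\section{Related Work}

\paragraph{Learning CLFs from Counterexamples} The closest work is that of Ravanbakhsh and Sankaranarayanan~\cite{rs17,rs19}, from which we take the architecture and the notion of compatibility. Their earlier loop has no demonstrator~\cite{rs15}. It terminates by a packing argument, whose bound is exponential in $r$. Theorem~\ref{thm:learn} gives a nearly linear bound, but at a cost. Our learner needs an $\NP$ oracle where that of~\cite{rs17} is convex, our verifier examines trajectories, and our output lies outside the template.

\paragraph{Learning with an $\NP$ Oracle} Halving a hypothesis space by sampling it with an oracle is due to Bshouty et al.~\cite{bcgkt}, and the counting argument in Theorem~\ref{thm:learn} adapts theirs. Related methods find strategies for succinct games~\cite{fiku} and Boolean Skolem functions~\cite{juba}. The score $W_c$ is a fixed-policy version of the reach-avoid value function~\cite{margellos}. Covering the initial set with a library of feedback laws is also the idea behind LQR-trees~\cite{tedrake}.

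\paragraph{Complexity of Synthesis} Ahmadi, Majumdar and Tedrake~\cite{amt} prove that the existence of any stabilizing controller for a polynomial plant is $\NP$-hard to decide. That hardness is inherited from stability analysis, so it does not separate synthesis from verification. Static output feedback for linear plants was recently shown to be $\NP$-hard~\cite{lofberg} and $\exists\R$-complete~\cite{liu}. In discrete planning, Helmert et al.~\cite{helmert} prove $\Stwo$-completeness results for synthesizing potential heuristics. These last three results restrict the form of the solution. To our knowledge, Theorem~\ref{thm:hard} is the first hardness result above $\NP$ that assumes a quadratic CLF and accepts any smooth one.

\paragraph{Topology and Convexity} Smooth CLFs correspond to continuous feedback~\cite{artstein}, whose existence has topological obstructions~\cite{brockett}. Nonsmooth CLFs and discontinuous feedback avoid these~\cite{clss}. Our results show that the distinction affects complexity even when a quadratic CLF exists. The dimension bound in Theorem~\ref{thm:pieces} parallels Farber's bound for motion planners~\cite{farber}.

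The set of CLFs can be disconnected~\cite{prieur}, and topology has been used to rule out convex reformulations that keep all solutions~\cite{lmi}. Corollary~\ref{cor:convex} is conditional, but it applies to formulations that need to find only one solution. Rantzer's convex criterion~\cite{rantzer} certifies convergence from almost every state, so it need not satisfy the third condition of that corollary.

\section{Conclusion and Future Work}

For plants of bounded degree whose template contains a CLF with a margin, we have reduced the synthesis of a Lipschitz CLF to polynomially many $\NP$ queries. We have also shown that no such reduction exists for smooth CLFs, unless the polynomial hierarchy collapses. A compatible demonstrator thus provides information that a merely stabilizing one may withhold.

These are worst-case results, and we have not implemented the learner. It remains open whether degree $9$ can be lowered to $2$ or $3$, and where the threshold lies between $n^{1-\eta}$ and $n+1$ pieces. We also do not know whether continuous time-varying feedback can be learned efficiently when there are no state constraints.

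\end{document}
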